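# Estimating the Unseen Tree: Tight Iterated-Logarithm Sample Bounds for Hierarchies of Fixed Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that at most $n$ species are grouped into genera, the genera into families, and so on for $d$ levels, with both the probabilities and the groupings unknown. We determine how many independent draws are needed to recover the whole weighted tree, up to relabeling, with $\ell_1$ error $\epsilon$. For $d=1$ this is the problem of estimating the unseen, whose known answer is $\Theta(n/(\epsilon^2\log n))$. For every fixed $d\ge2$, every fixed $\epsilon$ below an absolute constant, and all sufficiently large $n$, we show that the answer is
$$\Theta\left(\frac{n}{\epsilon^3\log^{(d-1)}n}\right),$$
where $\log^{(j)}$ is the $j$-fold iterated logarithm and the implied constants are absolute. Thus $o(n)$ draws suffice at every fixed depth, but the saving falls from $\log n$ to $\log\log n$, then to $\log\log\log n$, and so on.

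The paper has five parts: A) states the problem and the results; B) relates them to earlier work; C) constructs and analyzes the estimator; D) proves the matching lower bound; and E) gives consequences for predicting larger samples and for reconstructing ultrametric spaces.

## A Unseen taxonomies

Valiant and Valiant [1, 2] showed that $O(n/\log n)$ draws reveal the histogram of a distribution on $n$ elements to constant accuracy, although most elements are never drawn. Many populations have more structure than a histogram records. Species belong to genera and families, and a small sample can miss entire branches. We ask how much of this structure can be inferred.

**Definition 1.** A *tree of depth* $0$ is a leaf with a weight $w\ge0$, and is called empty if $w=0$. A tree of depth $j+1$ is a finite multiset of nonempty trees of depth $j$, its *children*. A tree of depth 1 is a *genus*. We write $|T|$ for the total weight, or *mass*, of $T$, and $\ell(T)$ for its number of leaves.

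The distance between leaves is $D(w,w')=|w-w'|$. For deeper trees, $D(T,T')$ is the least total distance in a perfect matching of their children, where either side may be padded with empty children.

A *taxonomy* is a tree of mass 1. A *sample* consists of independent draws of leaves. For each pair of draws, it reveals only the depth of their last common ancestor.

Equivalently, $D$ is the least $\ell_1$ distance between the leaf weights over all relabelings that preserve ancestry. For $d=1$ it is the sorted $\ell_1$ distance. For $d\geq 2$, knowing the histogram of each level is not enough to control it.

**Example 2.** Let $a$ be even. Let $T$ have one genus with $a$ species of probability $\frac1{2a}$, and another with $2a$ species of probability $\frac1{4a}$. Let $T'$ have two genera, each containing half of the species of either kind. The species histograms agree, and so do the genus histograms, but $D(T,T')=1/2$.

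We will use the following elementary properties. The second holds because the sorted matching is optimal, and the third follows from Cauchy–Schwarz.

**Fact 3.**
- $D$ is a metric, $D(T,\emptyset)=|T|$, and $D(T/|T|,T'/|T'|)\le 2D(T,T')/|T'|$.
- For a genus $g$, let $H_g(y)$ be the number of its leaves of weight greater than $y$. Then $D(g,g')=\int_0^\infty|H_g-H_{g'}|$.
- The empirical taxonomy of $R$ draws from $p$ has expected distance at most $\sqrt{\ell(p)/R}$ from $p$.

Throughout, logarithms are natural, and $C,c$ denote positive absolute constants that may change between occurrences.

**Theorem 1.** *For every $d\ge2$, $\epsilon\in(0,1]$ and $n\ge n_0(d,\epsilon)$, there is an estimator with the following guarantee. Given*
$$\frac{Cn}{\epsilon^3\log^{(d-1)}n}$$
*draws from any taxonomy $p$ of depth $d$ with at most $n$ leaves, it returns a taxonomy $\hat p$ such that $D(p,\hat p)\le\epsilon$ with probability at least $0.99$.*

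**Theorem 2.** *There is an absolute constant $\epsilon_0>0$ such that, for every $d\ge2$, $\epsilon\in(0,\epsilon_0]$ and $n\ge n_0(d,\epsilon)$, the guarantee of Theorem 1 requires at least*
$$\frac{cn}{\epsilon^3\log^{(d-1)}n}$$
*draws, even with $0.99$ replaced by $0.51$. The same bound holds for estimating, to within $\epsilon$, a certain real-valued property that depends on $n,d,\epsilon$ and is 1-Lipschitz in $D$.*

The second level therefore preserves the factor $\log n$, but changes the dependence on accuracy from $\epsilon^{-2}$ to $\epsilon^{-3}$. Each later level preserves $\epsilon^{-3}$ and replaces the saving by its logarithm.

The output of Theorem 1 estimates all 1-Lipschitz properties at once. Examples are the distance to a reference taxonomy, and the probability that a draw belongs to the commonest species of its genus. The theorems concern sample size only: we make no claim about running time, and $n_0$ grows like a tower in $d$.

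## B Comparison with [1] and related work

The estimator of [1] treats $d=1$, and achieves error $O(1/\sqrt a)$ from $an/\log n$ draws. Han, Jiao and Weissman [3] established the optimal rate in sorted $\ell_1$ distance. For $d\ge2$, the best previous bounds of which we are aware are the upper bound $O(n/\epsilon^2)$ of the empirical taxonomy and the lower bound $\Omega(n/(\epsilon^2\log n))$ inherited from $d=1$.

Several works allow more than one population or level. Raghunathan, Valiant and Zou [4] recover a joint histogram of several populations, each identified in advance and separately sampled. Chao et al. [5] extrapolate phylogenetic diversity, which is a sum over branches and so depends only on the histograms of the individual levels. Li, Rabani, Schulman and Swamy [6] learn mixtures of distributions on a common labeled domain from groups of draws of prescribed size. In our problem, different genera share no labels, and a typical genus may receive no draws at all.

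The Chebyshev bumps of [1] round a probability to a nearby value, using rounding probabilities that are signed combinations of Poisson probabilities. We turn this device into two operations that can be composed: weighing a node, and drawing leaves from it. Signed extrapolation goes back to Good and Toulmin [7]. Our weighing operation uses a deconvolution kernel [8], and our accounting for compositions is that of quasiprobability simulation [9]. The sharp dependence on $\epsilon$ uses the telescoping idea of multilevel Monte Carlo [10].

The lower bound draws on two familiar tools: oscillating perturbations from deconvolution [11], and the limited independence of linear codes, as used in property testing [12]. Its new ingredient is a recursion in which indistinguishable trees of one depth become the alphabet of a code at the next.

## C Proof of the upper bound

It is convenient to use trees of arbitrary mass. A sample at *exposure* $\theta$ contains an independent $\mathrm{Poi}(\theta w_v)$ number of observations of each leaf $v$. Randomly dividing the observations yields independent samples whose exposures sum to $\theta$.

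**Definition 4.** A *signed procedure* maps a sample $X$ to a finite signed measure $\mu_X$ on outputs. It *simulates* a random variable $Y$ if, for every underlying tree, $\mathbb E\mu_X$ is the law of $Y$. Its *cost* is $\log\sup_X\|\mu_X\|_1$, where $\|\cdot\|_1$ is the total variation norm.

Ordinary randomized operations have cost zero. Signed procedures on independent samples can be run in sequence, with each chosen according to the earlier outputs. By Fubini's theorem, the composition simulates the corresponding sequential experiment, and its cost is at most the sum of the worst-case costs of its steps. We may therefore analyze the accuracy of a composition as if the simulated variables were really available.

Fix $\epsilon\in(0,1]$ and a parameter $L\ge1$, and define the error allowance
$$\mathcal E(T)=\epsilon|T|+\ell(T)/\epsilon^2.$$
It is additive over children. Let $C_0\ge1$ be a sufficiently large absolute constant.

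**Definition 5.** For an integer $M\ge2$, an *$M$-rounding* for depth $j$ is a signed procedure at exposure $1/L$ with these properties:
- It simulates a random member $\tilde T$ of a fixed finite set $\mathcal N$ of depth-$j$ trees of mass at most $M$.
- If $|T|\le M$, then $\mathbb E D(T,\tilde T)\le C_0\mathcal E(T)$.
- On an empty sample, it gives weight zero to every nonempty output.

The last property lets us sum the procedure over all children of a node, including those we never see.

### C.1 Description of the estimator

The algorithm uses an $M_j$-rounding at each depth $j$. The roundings are constructed in C.3 and C.4, and the thresholds $M_j$ are chosen in C.5.

**Algorithm 1.** ESTIMATE TREE

*Input:* a sample from a tree of depth $i$, at exposure $(2-2^{-i})/L$.
*Output:* a tree of depth $i$.

If $i=0$, return $L$ times the observed count. If $i=j+1$:
- Set aside exposure $\theta_j=2^{-j-1}/L$. Call a child *heavy* if it receives more than $\theta_jM_j/2$ of these observations, and *light* otherwise.
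- Estimate each heavy child recursively from the remaining sample.
- Apply the $M_j$-rounding to each light child, using the remaining sample. For each nonempty $\tau\in\mathcal N$, add up the signed weights given to $\tau$, and round the sum to the nearest nonnegative integer.
- Return the tree whose children are the estimates of the heavy children, together with that many copies of each $\tau$.

### C.2 Proof approach

A heavy child has enough data to be estimated alone. Light children are estimated collectively, and the noise in their signed weights averages out when they are numerous enough. A simple rounding has cost polynomial in $M$ and $L$. Consequently, the mass at which a tree can be estimated alone grows by one exponential per level.

That argument by itself gives one logarithm too many. The main step is a special rounding for genera whose cost is $O(L)$, with no dependence on either $M$ or $\epsilon$.

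### C.3 Weighing and sampling an unseen node

Fix an even, strictly positive probability density $K$ of variance 1 whose Fourier transform is smooth and supported in some interval $[-b,b]$. To obtain one, square the Fourier transform of a real even smooth bump, convolve with a Gaussian, and normalize and rescale. The function $K$ and its derivatives decay faster than every power.

**Lemma 6.** *Suppose that a tree $T$ of unknown mass $m$ is sampled at exposure $\theta$.*

1. *(Weighing.) For any $\Delta>0$, one can simulate $|\sqrt m+\xi|$ at cost $C/(\theta\Delta^2)$. Here $\xi$ is symmetric, its law depends only on $\theta$ and $\Delta$, and $\mathbb E\xi^2\le\Delta^2$.*
2. *(Drawing.) For any $m_0>0$ and integer $R\ge1$, one can simulate, at cost $CR^2/(\theta m_0)$, an experiment that either fails or returns $R$ independent leaves from $T/m$. The failure probability is at most $2m_0/m$, and is at most $e^{-R/4}$ if $m\ge4m_0$. On an empty sample the procedure always reports failure.*

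*Proof.* Let $N\sim\mathrm{Poi}(\theta m)$ be the total count, and generate a chi-squared variable $G$ with $1+2N$ degrees of freedom. By the Poisson mixture representation of the noncentral chi-squared law, $Y=\sqrt{G/(2\theta)}$ is distributed as
$$|\sqrt m+\sigma Z|,\qquad \sigma^2=\frac1{2\theta},\quad Z\text{ standard normal}.$$

For weighing, if $\theta\Delta^2\ge1$, return $Y$. Otherwise define an even function $\kappa$ by
$$\hat\kappa(\omega)=\hat K(\Delta\omega)e^{\sigma^2\omega^2/2},$$
and return the image of the signed measure $\kappa(x)\,dx$ under $x\mapsto|Y+x|$. The convolution of $\kappa$ with the law of $\sigma Z$ has density $K(x/\Delta)/\Delta$. Since $\kappa$ is even, this simulates the required variable.

To bound the cost, rescale to $\Delta=1$ and use $\|\kappa\|_1\le C(\|\hat\kappa\|_1+\|\hat\kappa''\|_1)$. With $z=\sigma^2/\Delta^2\ge1/2$, this gives $\|\kappa\|_1\le C(1+z)^2e^{b^2z/2}\le e^{Cz}$.

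For drawing, we first simulate a single attempt with failure probability at most $m_0/m$. If $\theta m_0\ge1$, return a random observation, failing if there is none. The failure probability is $e^{-\theta m}\le m_0/m$.

Otherwise, write
$$F(m)=\frac{\sin^2\sqrt{m/m_0}}{m/m_0}=\mathbb E\cos(\Omega\sqrt m),$$
where $\Omega$ is the sum of two independent uniform variables on $[-m_0^{-1/2},m_0^{-1/2}]$. Define
$$a(N)=\mathbb E\left[e^{\sigma^2\Omega^2/2}\cos(\Omega Y)\mid N\right].$$
Then $\mathbb Ea(N)=F(m)$ and $|a(N)|\le e^{1/(\theta m_0)}$. Taking $m=0$ shows that $a(0)=1$. Give weight $a(N)$ to failure, and weight $1-a(N)$ to a uniformly chosen observation. Given any $N\ge1$, that observation has law $T/m$. We have thus simulated an attempt with failure probability $F(m)\le m_0/m$, at cost $C/(\theta m_0)$.

Finally, make $2R$ attempts, each at exposure $\theta/(2R)$, and return the first $R$ successes if there are that many. Markov's and Hoeffding's inequalities give the two failure bounds. ∎

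We call $\Delta$ the *resolution* of a weighing. Its squared output $\tilde m$ satisfies
$$\mathbb E|\tilde m-m|\le2\Delta\sqrt m+\Delta^2.\tag{1}$$

The two operations immediately give a rounding for every depth.

**Lemma 7.** *Let $R=1$ if $j=0$, and $R=M$ otherwise. There is an $M$-rounding for depth $j$ with cost at most $C\epsilon LR^2$ and $|\mathcal N|\le(M+1)R^{jR}$.*

*Proof.* Use half of the exposure to weigh $T$ at resolution $\epsilon^{-1/2}$, and half to draw $R$ leaves with $m_0=1/\epsilon$. On failure, output the empty tree. Otherwise output the empirical taxonomy of the draws, scaled to mass $\min(\lfloor\tilde m\rfloor,M)$. Its shape is determined by $j$ partitions of the draws, which gives the bound on $|\mathcal N|$.

Suppose that $0<m=|T|\le M$. Failure contributes at most $2/\epsilon$ to the expected error, and the estimate of the mass contributes at most $2\sqrt{m/\epsilon}+1/\epsilon+1$. The shape is exact if $j=0$. Otherwise it contributes at most $m\sqrt{\ell(T)/M}\le\sqrt{m\ell(T)}$. Each term is $O(\mathcal E(T))$. ∎

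### C.4 Rounding a genus

At cost $O(L)$ we can draw about $\sqrt m$ leaves from a genus of mass $m$, but we cannot weigh them all accurately. We will weigh a small first batch individually, which takes care of the very large species. We then weigh a second batch coarsely, and correct its bias by weighing smaller and smaller subsamples more and more precisely.

**Lemma 8.** *There is an $M$-rounding for depth 1 with cost at most $CL$ and $\log|\mathcal N|\le C\epsilon^{-1}\log M$.*

*Proof.* Let $\mathcal N$ consist of the genera of mass at most $M$ whose weights lie in $\{(1+\epsilon)^i:i\ge0\}$ and whose functions $H$ take values in $\{0\}\cup\{\lceil(1+\epsilon)^i\rceil:i\ge0\}$. Such a function is a monotone path in a grid with $O(\epsilon^{-1}\log M)$ rows and columns, so $\mathcal N$ has the stated size.

Let $g$ have mass $m\le M$ and $\ell\ge1$ leaves. Delete its leaves of weight below 1, round the other weights down, and then round $H$ down. This gives $g^\circ\in\mathcal N$ with
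$$|g^\circ|\le m,\qquad D(g,g^\circ)\le\ell+2\epsilon m.\tag{2}$$
We will repeatedly use the fact that $m^{2/3}\ell^{1/3}$ and $\sqrt{m\ell/\epsilon}$ are both at most $\mathcal E(g)$.

Split the exposure into three equal parts: one for weighing the genus, one for drawing, and one for weighing individual leaves. Each leaf will be weighed at most once, and distinct leaves have independent counts.

**Step 1: the mass and the draws.** Weigh $g$ at resolution 1 to obtain $\tilde m$. If $\tilde m<1$, output the empty genus. Otherwise put
$$R_0=\lceil\tilde m^{1/4}\rceil,\qquad R=\lceil\tilde m^{1/2}\rceil,$$
and draw $R_0+R$ leaves with $m_0=\tilde m/8$. Output the empty genus on failure. This step costs $O(L)$.

Our final output will always have mass at most $2\tilde m$. If $\tilde m\notin[m/2,2m]$, its error is therefore $O(|\tilde m-m|)$. If $m/2\le\tilde m<1$, its error is at most 2. In the remaining case, failure contributes at most $me^{-c\sqrt m}=O(1)$. By (1), all these cases together contribute $O(\sqrt m+1)=O(\mathcal E(g))$.

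For the remaining error estimates, condition on $\tilde m$ and on success, with $\tilde m\ge1$ and $\tilde m\in[m/2,2m]$. Then $R_0=\Theta(m^{1/4})$ and $R=\Theta(m^{1/2})$. The cost estimates will hold unconditionally.

**Step 2: the first batch.** Let $B$ be the set of leaves among the first $R_0$ draws. Weigh each at resolution $\sqrt{|B|}$, for a total cost of $O(L)$. By (1) and Cauchy–Schwarz, the expected sum of their errors is at most
$$2|B|\sqrt m+|B|^2\le Cm^{2/3}\ell^{1/3},\tag{3}$$
since $|B|\le\min(\ell,Cm^{1/4})$.

**Step 3: the second batch, with its true weights.** Put $u_v=\sqrt{w_v}$, and let $\phi_u$ be the uniform density on $[0,u^2)$. Thus $H_g=\sum_vw_v\phi_{u_v}$. Write $V_1,\dots,V_R$ for the remaining draws, and set
$$\nu=\frac1R\sum_{i:V_i\notin B}\delta_{V_i},\qquad \Phi=\int\phi_{u_v}\,d\nu(v).$$
Given $B$, the variable $m\Phi(y)$ has mean $H_{g\setminus B}(y)$ and variance at most
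$$\frac mR\sum_{v\notin B:\,w_v>y}\frac1{w_v}.$$
A leaf of weight greater than $y$ avoids $B$ with probability at most $e^{-R_0y/m}$. Also,
$$\sum_{v:\,w_v>y}\frac1{w_v}\le\min\left(\frac\ell y,\frac m{y^2}\right)\le\ell^{2/3}m^{1/3}y^{-4/3}.$$
It follows that
$$\mathbb E\|m\Phi-H_{g\setminus B}\|_1\le\sqrt{\frac mR}\,\ell^{1/3}m^{1/6}\int_0^\infty y^{-2/3}e^{-R_0y/(2m)}\,dy\le Cm^{2/3}\ell^{1/3}.\tag{4}$$

**Step 4: weighing the second batch.** We now estimate $\Phi$. Define
$$\Delta_j=2^j\epsilon^{-1/2},\qquad r_j=\lceil3^j/\epsilon\rceil,$$
and let $J\ge0$ be least with $r_J\ge R$. Give each leaf independent noises $\xi_{v,0},\dots,\xi_{v,J}$, where $\xi_{v,j}$ has the law of the noise in a weighing at resolution $\Delta_j$. Put
$$X_v^j=\max\bigl(\Delta_0,\ |u_v+\xi_{v,0}+\dots+\xi_{v,j}|\bigr).$$
For each $j<J$, choose a list $S_j$ of $r_j$ indices from $\{1,\dots,R\}$, uniformly with replacement. Our estimate is
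$$\hat\Phi=\int\phi_{X_v^J}\,d\nu(v)+\sum_{j<J}\frac1{r_j}\sum_{i\in S_j:\,V_i\notin B}\left(\phi_{X^j_{V_i}}-\phi_{X^{j+1}_{V_i}}\right).\tag{5}$$

To simulate (5), let $j(v)$ be the least level at which a leaf $v$ is used. Weigh $v$ once, at resolution $\Delta_{j(v)}$, and generate its other noises by ordinary randomization. Since the noises are symmetric, this gives the correct joint law of $(X_v^j)_{j\ge j(v)}$. At most $r_j$ leaves have $j(v)=j$, so the cost is at most
$$CL\sum_j r_j/\Delta_j^2\le CL\sum_j(3/4)^j=O(L).$$

To bound the error, condition on the draws and put $\eta=\int u_v^{-2}\,d\nu$. Averaged over the draws, $\mathbb E\eta\le\ell/m$. Given the noises, the mean of (5) telescopes to $\int\phi_{X_v^0}\,d\nu$. Since $\|\phi_u-\phi_x\|_1\le4|u-x|/u$, the expected distance of this mean from $\Phi$ is at most
$$8\Delta_0\int u_v^{-1}\,d\nu\le8\sqrt{\eta/\epsilon}.\tag{6}$$

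It remains to bound the fluctuation of each level. For a finitely supported signed measure $\mu$ on $[\Delta_0,\infty)$ of total mass zero,
$$\left\|\int\phi_x\,d\mu(x)\right\|_1\le\int_{\Delta_0}^\infty\frac4x\,|\mu((x,\infty))|\,dx.\tag{7}$$
Indeed, if $|f|\le1$, then $x\mapsto\int f\phi_x=x^{-2}\int_0^{x^2}f$ has derivative at most $4/x$ in absolute value, and (7) follows by integration by parts.

Fix $j<J$ and write $\Delta=\Delta_j$. By (7) and the variance bound for an average, the centered level-$j$ term in (5) has expected norm at most
$$\frac4{\sqrt{r_j}}\int_{\Delta_0}^\infty\frac{\sqrt{P(x)}}x\,dx,$$
where $P(x)$ is the $\nu$-integral of the probability that exactly one of $X_v^j,X_v^{j+1}$ exceeds $x$. That event requires one of the two accumulated noises to have magnitude at least $|u_v-x|$. Chebyshev's inequality gives
$$P(x)\le C\int\frac{\Delta^2}{\Delta^2+(u_v-x)^2}\,d\nu(v).\tag{8}$$

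Put $a=\epsilon^{-3/2}$. For $x\le\Delta$, the integrand of (8) is at most $C\Delta/u_v\le C(\Delta/a)(1+a^2/u_v^2)$. Hence
$$\int_{\Delta_0}^{\Delta}\frac{\sqrt{P(x)}}x\,dx\le Cj\sqrt{\frac{\Delta(1+a^2\eta)}a}.$$
For the range $x\ge\Delta$, splitting at $x=u/2$ shows that
$$\int_\Delta^\infty\frac{\Delta^2}{\Delta^2+(u-x)^2}\left(1+\frac{a^2}{x^2}\right)dx\le C\Delta\left(1+\frac{a^2}{u^2}\right).$$
Therefore, by Cauchy–Schwarz,
$$\int_\Delta^\infty\frac{\sqrt{P(x)}}x\,dx\le\left(\int_\Delta^\infty P(x)\Bigl(1+\frac{a^2}{x^2}\Bigr)dx\int_0^\infty\frac{dx}{x^2+a^2}\right)^{1/2}\le C\sqrt{\frac{\Delta(1+a^2\eta)}a}.$$
Since $\Delta_j/(ar_j)\le(2/3)^j\epsilon^2$, the fluctuations of all levels sum to at most $C\epsilon\sqrt{1+a^2\eta}$. Adding (6) and averaging over the draws, we obtain
$$\tilde m\,\mathbb E\|\hat\Phi-\Phi\|_1\le C\left(\epsilon m+\sqrt{m\ell/\epsilon}\right).\tag{9}$$

**Step 5: the output.** Let $\hat H$ be the sum of $\tilde m\hat\Phi$ and the function $H$ of the weights measured in Step 2. Replacing $m\Phi$ by $\tilde m\Phi$ adds an error of at most $|\tilde m-m|$. So (1), (3), (4) and (9) bound the expected contribution of $\|\hat H-H_g\|_1$ by $O(\mathcal E(g))$.

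Among the members of $\mathcal N$ of mass at most $2\tilde m$, output one whose function $H$ is nearest to $\hat H$. The genus $g^\circ$ is eligible, so the error is at most $2\|\hat H-H_g\|_1+D(g,g^\circ)$. With (2), this gives the required accuracy. On an empty sample, Step 1 always outputs the empty genus. ∎

### C.5 Accurate roundings give an accurate tree

Use Lemma 8 at depth 1 and Lemma 7 at all other depths. Let $\mathcal N_j$ and $\log\beta_j$ be the output set and the cost of the rounding at depth $j$.

**Lemma 9.** *Let $N_0=L/\epsilon$, and suppose that*
$$M_j=\left\lceil\frac{2^{j+1}}\epsilon\left(2N_j+\frac8{\theta_j}\right)\right\rceil,\qquad N_{j+1}\ge2^{j+3}\bigl(M_j|\mathcal N_j|\beta_j\bigr)^2.$$
*Then on every tree $T$ of depth $j$, the output of Algorithm 1 satisfies*
$$\mathbb ED(T,\hat T)\le(2-2^{-j})C_0\mathcal E(T)+N_j.$$

*Proof.* At depth zero the expected error is at most $\sqrt{Lw}\le\epsilon w+L/\epsilon$.

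Now let $T$ have depth $j+1$. First consider an ideal output, in which each light child is replaced by an independent realization of its simulated rounding. A child $S$ of mass $m$ is heavy with probability at most $2m/M_j$. If $m>M_j$, it is light with probability at most $4/(\theta_jM_j)$, by Chebyshev's inequality, and its error is then at most $2m$. The classification is independent of the remaining sample, so the expected error of $S$ is at most
$$(2-2^{-j})C_0\mathcal E(S)+\frac m{M_j}\left(2N_j+\frac8{\theta_j}\right)\le(2-2^{-j})C_0\mathcal E(S)+2^{-j-1}\epsilon m.$$

Next, condition on the classification and fix a nonempty $\tau\in\mathcal N_j$. Its total signed weight and its ideal multiplicity have the same mean. Each is a sum of at most $\ell(T)$ independent terms bounded by $\beta_j$. After rounding to a nonnegative integer, their expected absolute difference is at most $4\beta_j\sqrt{\ell(T)}$. The expected distance between the actual and ideal outputs is thus at most
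$$4M_j|\mathcal N_j|\beta_j\sqrt{\ell(T)}\le2^{-j-1}\ell(T)+N_{j+1}.$$
Adding this to the errors of the children completes the induction. ∎

*Proof of Theorem 1.* Let $L$ be large in terms of $d$ and $\epsilon$. Since $M_0=O(L/\epsilon^2)$, Lemma 7 allows $N_1=e^{C\epsilon L}$. Then $\log M_1=O(\epsilon L)$, so Lemma 8 allows $N_2=e^{C_2L}$ for an absolute constant $C_2\ge1$. For $2\le j<d$, we have $M_j=O_{d,\epsilon}(N_j)$, and Lemma 7 allows $N_{j+1}=\exp(N_j^3)$. In particular, $N_{j+1}^4\le\exp(N_j^4)$.

Choose $L=\log^{(d-1)}n/(4C_2)$. Then $N_2^4=\log^{(d-2)}n$, where $\log^{(0)}n=n$, and hence $N_d\le n$.

Apply Algorithm 1 to $T=Wp$, where $W=n/\epsilon^3$. It uses a Poisson number of draws of mean at most $2W/L$, so $\lceil3W/L\rceil$ draws suffice with probability $1-o(1)$. By Lemma 9,
$$\mathbb ED(T,\hat T)\le2C_0(\epsilon W+n/\epsilon^2)+n\le5C_0\epsilon W.$$
Normalize $\hat T$ to mass 1, choosing any taxonomy if it is empty. The expected error is at most $10C_0\epsilon$. Markov's inequality, followed by dividing $\epsilon$ by an absolute constant, proves the theorem. ∎

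## D Proof of the lower bound

### D.1 Proof approach

We hide a word of $t\approx1/\epsilon$ bits in the distribution of species weights within a genus. At exposure $\rho$, one species leaks a signal of size $e^{-t^2/\rho}$. Drawing the word from a suitable code cancels all interactions of order up to $\Omega(t)$, so the genus leaks only $e^{-\Omega(t^3/\rho)}$. This accounts for the exponent 3. We then repeat the coding step up the tree. Each repetition produces exponentially many symbols for the next.

Fix an integer $t\ge t_0$, where $t_0\ge\max(b,2000)$ is a sufficiently large absolute constant. Set
$$\Lambda=\log^{(d-1)}n,\qquad A=\frac{1000\Lambda}t,\qquad\rho=\frac{t^2}A,\qquad s=\lfloor e^{A/2}\rfloor.$$
All limits in this section are as $n\to\infty$ with $d$ and $t$ fixed.

Call a set of words *$r$-uniform* if any $r$ coordinates of a uniformly chosen member are independent and uniform.

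**Lemma 10.** *For all sufficiently large $q$, there are at least $2^{q/20}$ subsets of $\{0,1\}^q$, each $\lceil q/20\rceil$-uniform, such that words from different subsets differ in at least $q/20$ places.*

*Proof.* The Gilbert–Varshamov bound gives a linear code of dimension at least $q/2$ and distance greater than $\lceil q/20\rceil$. Every coset of its dual is $\lceil q/20\rceil$-uniform and has at most $2^{q/2}$ words. A Hamming ball of radius $q/20$ has at most $2^{0.3q}$ words. Choosing separated cosets greedily therefore yields at least $2^{0.2q}$ of them. ∎

**Lemma 11.** *Let $P_1,\dots,P_q$ be probability measures. Let $e_1(z),\dots,e_q(z)$ be signed measures of norm at most $\delta\le1/q$, each a sum of terms depending on a single coordinate of the word $z$. For $r\ge1$, the averages of $\bigotimes_i(P_i+e_i(z))$ over any two $r$-uniform sets differ in norm by at most $2(q\delta)^{r+1}$.*

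*Proof.* Expand the product. Terms with at most $r$ factors $e_i$ have the same average over both sets. The other terms have total norm at most $\sum_{j>r}(q\delta)^j/j!\le(q\delta)^{r+1}$. ∎

### D.2 Hiding a word in a genus

**Lemma 12.** *There are laws $P_x$ on $(0,\infty)$, depending affinely on $x\in\{0,1\}^t$, with the following properties.*

1. *Each has mean 1, and is dominated by twice the law of $u^2$ for $u\sim K$.*
2. *The law of a $\mathrm{Poi}(\rho w)$ count with $w\sim P_x$ is within $e^{-A}$ in norm of the corresponding law for $x=0$.*
3. *If $x$ and $x'$ differ in at least $t/20$ places, then $\int_0^\infty|P_x(w>y)-P_{x'}(w>y)|\,dy\ge c/t$.*

*Proof.* Let $S(z)=(\sin(\pi z)/(\pi z))^2$, whose integer translates sum to 1. Define
$$b_x(u)=\sum_{i=1}^tx_i\bigl(S(tu-t-i)+S(tu+t+i)\bigr),\qquad f_x(u)=K(u)\bigl(1+b_x(u)\cos(4\pi tu)\bigr).$$
We have $0\le b_x\le1$, so $0\le f_x\le2K$. The Fourier transform of $Kb_x$ is supported in $[-\tau,\tau]$, where $\tau=b+2\pi t$. Since $4\pi t-\tau\ge5t$, the Fourier transform of $f_x-K$ vanishes near zero. Thus $f_x$ is a probability density with second moment 1. Let $P_x$ be the law of $u^2$ for $u\sim f_x$. This proves the first claim.

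For the second, we use the Plancherel–Pólya inequality [13, §6.7]: if an entire function $F$ of exponential type at most $\tau$ is integrable on $\mathbb R$, then $\int|F(u+iy)|\,du\le e^{\tau|y|}\int|F(u)|\,du$. Write $\mathrm{poi}(\lambda,j)=e^{-\lambda}\lambda^j/j!$, and note that
$$\sum_{j\ge0}\left|\mathrm{poi}\bigl(\rho(u+iy)^2,j\bigr)\right|=e^{2\rho y^2}.$$
Shift each integral below to the line of height $y=t/\rho$, which is justified by the Gaussian decay of the integrand in horizontal strips. This gives
$$\sum_{j\ge0}\left|\int K(u)b_x(u)e^{4\pi itu}\,\mathrm{poi}(\rho u^2,j)\,du\right|\le e^{-5ty+2\rho y^2}=e^{-3A}.$$
Taking real parts proves the second claim.

For the third, let $h=f_x-f_{x'}$. It is even, and $|h'|\le|K'|+CtK$. Hence $w\mapsto w\,h(\sqrt w)$ is $Ct$-Lipschitz. Its expectations under $P_x$ and $P_{x'}$ differ by $\int u^2h(u)^2\,du$.

Whenever $x_i\ne x_i'$, we have $|h(1+i/t)|=K(1+i/t)\ge c$. The derivative bound keeps $|h|\ge c/2$ on an interval of length $\Omega(1/t)$ about this point. Thus $\int u^2h^2=\Omega(1)$. Dividing by the Lipschitz constant proves the claim. ∎

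The weights in our construction are random, so we measure separation between their expected histograms.

**Definition 13.** An *ensemble* is a random tree of fixed shape, generated in two stages. First each genus is assigned a law for its weights. Then the genera are drawn independently from those laws.

The *blueprint* records the first stage, by replacing each genus $g$ with the function $\mathbb EH_g$ under its assigned law. We extend $D$ to blueprints by using the $L^1$ distance between these functions at the genus level, and the mass of such a genus is the integral of its function.

The *trace* of an ensemble is the law of its vector of leaf counts at exposure $\rho$, with the positions of the leaves revealed. Two ensembles of the same shape, with $\Gamma$ genera, are *$\alpha$-separated* if every blueprint of one is at distance at least $\alpha s\Gamma$ from every blueprint of the other.

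The next lemma gives each genus a hidden bit and one of many visible labels. The labels will prevent a matching of genera from permuting the coordinates of a code.

**Lemma 14.** *Let $q=\lceil e^{2\Lambda}\rceil$. For large $n$ there are depth-1 ensembles $G_{i,a}$, for $1\le i\le q$ and $a\in\{0,1\}$, of a common shape with at most $2s$ leaves, such that:*
- *All pairs are $(c/t)$-separated.*
- *The traces of $G_{i,0}$ and $G_{i,1}$ differ in norm by at most $e^{-25\Lambda}$.*
- *The mass of a blueprint lies in $[s,3s]$ and depends only on $i$.*
- *The expected distance from a genus to its blueprint is $O(\sqrt s)$.*

*Proof.* Choose two sets $\mathcal C_0,\mathcal C_1\subseteq\{0,1\}^t$ from Lemma 10. For the hidden part of $G_{i,a}$, choose $x$ uniformly from $\mathcal C_a$, and then draw $s$ independent weights from $P_x$. Lemmas 11 and 12 bound the distance between the two traces by
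$$2(se^{-A})^{\lceil t/20\rceil+1}\le e^{-At/40}=e^{-25\Lambda}.$$
The expected distance from the hidden part to its blueprint is at most $\int_0^\infty\sqrt{sP_x(w>y)}\,dy=O(\sqrt s)$.

For the labels, let $I=\lfloor100\Lambda\rfloor$ and $w_j=e^{A/10}(1+1/t)^j$. Then $w_I\le e^{A/5}$, so $s/(Iw_j)\ge1$ for $j\le I$ and large $n$. Since $2^{I/20}\ge q$, Lemma 10 provides words $y^1,\dots,y^q\in\{0,1\}^I$ at pairwise distance at least $I/20$. Index their coordinates by $0\le j<I$.

For each such $j$, add to $G_{i,a}$ exactly $\lfloor s/(Iw_j)\rfloor$ leaves, of weight $w_j$ if $y^i_j=0$ and of weight $w_{j+1}$ otherwise. This adds at most $s$ leaves and at most $2s$ mass, and does not depend on $a$.

For equal labels, separation follows from Lemma 12. For different labels, each coordinate $j$ of disagreement contributes at least $s/(2It)$ to the $L^1$ distance, on its own interval $[w_j,w_{j+1})$. The total is at least $s/(40t)$. The hidden parts can cancel only $o(s)$ of this, since $w_0\to\infty$ and their tails are dominated as in Lemma 12. ∎

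### D.3 Each further level gives an exponential

Suppose that ensembles $E_{i,a}$ of a common shape are pairwise $\alpha$-separated. Given a set of words $\mathcal C$, form an ensemble one level deeper as follows. Choose $z\in\mathcal C$ uniformly, and generate the $i$th child from $E_{i,z_i}$, independently for each $i$.

If words from two such sets always differ in at least a fraction $\gamma$ of their coordinates, the resulting ensembles are $\gamma\alpha$-separated. Indeed, when $z_i\ne z_i'$, the $i$th child on one side is separated from every child on the other. Padding does not help, by the triangle inequality, because the numbers of children agree. The traces are controlled by Lemma 11.

**Lemma 15.** *Suppose that $d\ge3$. For each $2\le j\le d-1$ there are $Q_j$ ensembles of depth $j$ that are pairwise $(c/t)$-separated, with $c$ independent of $j$ and $d$, and whose traces differ pairwise by at most $1/Q_j$. Here*
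$$Q_2=\lfloor2^{q/20}\rfloor,\qquad\exp(Q_j^{1/4})\le Q_{j+1}\le\exp(Q_j).$$
*At each depth, all blueprints have the same mass and shape, with at most $qQ_2\cdots Q_{j-1}$ genera.*

*Proof.* For $j=2$, combine the ensembles of Lemma 14 with the sets of Lemma 10. Separation falls by a factor of 20, and the traces differ by at most $2(qe^{-25\Lambda})^{q/20+1}\le1/Q_2$. Each label occurs exactly once, so the masses agree.

For the inductive step, choose a prime $P\in[\sqrt{Q_j}/2,\sqrt{Q_j}]$, and index $P^2$ of the current ensembles by $\mathbb F_P^2$. Put $r=\lfloor\sqrt P\rfloor$. For each polynomial $h$ over $\mathbb F_P$ of degree less than $r$, take the Reed–Solomon coset
$$\mathcal C_h=\left\{\bigl(x^rh(x)+f(x)\bigr)_{x\in\mathbb F_P}:\deg f<r\right\}.$$
By interpolation, each coset is $r$-uniform. Words from different cosets agree in fewer than $2r$ places.

We obtain $Q_{j+1}=P^r$ ensembles, and this number obeys the stated bounds for large $n$. Their traces differ by at most $2(P/Q_j)^{r+1}\le P^{-r}$. Separation is multiplied by at least $1-2/\sqrt P=1-o(1)$. For large $n$, all the inductive steps together therefore lose at most a factor of 2. ∎

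*Proof of Theorem 2.* We first select two $(c/t)$-separated ensembles of depth $d-1$, with equal blueprint masses, whose traces differ by at most $n^{-2}$.

If $d=2$, take $G_{1,0}$ and $G_{1,1}$. If $d\ge3$, take two ensembles from Lemma 15. For large $n$,
$$Q_2^{1/8}\ge\exp(e^\Lambda),\qquad Q_{j+1}^{1/8}\ge\exp(Q_j^{1/8}),$$
so $Q_{d-1}\ge n^8$, which is more than we need.

These ensembles have $n^{o(1)}$ genera. For $d=3$ this holds because $q=O(\log^2n)$. For $d\ge4$, the number $Q_{d-2}$ is at most the $(d-3)$-fold exponential of $q$, and $q=o(\log^{(d-3)}n)$. Also, $s\le e^{\Lambda/4}\le n^{1/4}$.

For each of the two ensembles, attach independent copies to a root, using as many as possible while the total number $\Gamma$ of genera satisfies $2s\Gamma\le n$. We obtain two depth-$d$ ensembles with at most $n$ leaves and $s\Gamma\ge n/4$. Their traces differ by at most $1/n$.

All their blueprints have the same mass $W\in[s\Gamma,3s\Gamma]$. After division by $W$, blueprints of different ensembles are at distance at least $c_1/t$, for an absolute constant $c_1>0$. The random tree $T$ has expected distance $O(\Gamma\sqrt s)=o(W)$ from its blueprint.

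Let $\pi(p)$ be the distance from $p$ to the nearest normalized blueprint of the first ensemble. This property is 1-Lipschitz. Set $t=\lfloor c_1/(3\epsilon)\rfloor$, which is at least $t_0$ if $\epsilon_0$ is small enough. With probability $1-o(1)$, the value $\pi(T/|T|)$ is $o(1)$ under the first ensemble and at least $3\epsilon-o(1)$ under the second.

With probability $1-o(1)$, a sample at exposure $\rho$ contains at least $\rho n/8$ observations. In random order, these are independent draws from $T/|T|$. Suppose that an estimator using at most $\rho n/8$ draws approximated $\pi$ to within $\epsilon$ with probability $0.51$. It would then identify either ensemble with probability $0.51-o(1)$, contradicting the bound on their traces. Finally,
$$\frac{\rho n}8=\frac{t^3n}{8000\Lambda}\ge\frac{cn}{\epsilon^3\log^{(d-1)}n}.$$
An estimate of the taxonomy yields an estimate of $\pi$ with the same error, so both claims follow. ∎

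## E Prediction and ultrametric spaces

For a flat population, $k$ draws allow prediction about a sample of size proportional to $k\log k$ [14, 15]. Our theorems give the corresponding horizon for trees, with no assumption on the support size.

**Corollary 16.** *Fix $d\ge2$ and $0<\epsilon\le\epsilon_0/2$. Consider draws from an arbitrary taxonomy of depth $d$, possibly with countably many leaves. We wish to predict the empirical taxonomy of the first $N$ draws from the first $k$, to error $\epsilon$ and with probability $2/3$. As $N\to\infty$, the least sufficient $k$ is $\Theta_\epsilon(N/\log^{(d-1)}N)$.*

*Proof.* Given the multiset of the first $N$ draws, the first $k$ form a sample from it without replacement. They can simulate $k$ draws with replacement: choose indices uniformly from $\{1,\dots,N\}$, and assign the next unused observation to each new index. Theorem 1 now applies with $n=N$.

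Conversely, if $p$ has at most $n=\lfloor\epsilon^2N/100\rfloor$ leaves, the empirical taxonomy of $N$ draws is within $\epsilon$ of $p$ with probability at least $0.9$. A predictor therefore estimates $p$ to error $2\epsilon$ with probability greater than $0.51$, and Theorem 2 applies. ∎

Gromov's reconstruction theorem [16] states that the distances among infinitely many random points determine a metric probability space. This is the basis of the convergence theory for random genealogies in [17]. We obtain a quantitative version for ultrametric spaces, which describe genealogies of individuals sampled at the same time.

Call two finite metric probability spaces *$\epsilon$-close* if some coupling gives mass at least $1-\epsilon$ to a relation between them that preserves all distances to within $\epsilon$. This is the coupling form of Gromov's box distance. Gluing couplings shows that it obeys the triangle inequality.

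**Corollary 17.** *Consider an unknown ultrametric probability space with at most $n$ points and diameter at most 1. Let $k(n,\epsilon)$ be the least number of draws whose pairwise distances always suffice to produce an $\epsilon$-close space with probability $2/3$. For every sufficiently small fixed $\epsilon$ and all sufficiently large $n$,*
$$\frac n{\log^{(\lfloor1/(3\epsilon)\rfloor)}n}\le k(n,\epsilon)\le\frac n{\log^{(\lceil1/\epsilon\rceil)}n}.$$

*Proof.* Identify a taxonomy of depth $d$ with the ultrametric space in which two leaves whose last common ancestor has depth $j$ are at distance $1-j/d$.

For the upper bound, take $d=\lceil1/\epsilon\rceil$ and round all distances up to multiples of $1/d$. This produces a taxonomy of depth $d$, and changes each distance by less than $\epsilon$. An estimate within $D$-distance $\epsilon$ of this taxonomy shares mass at least $1-\epsilon/2$ with it under a matching that preserves ancestry. The estimate is therefore $\epsilon$-close to the original space. For large $n$, the sample size in Theorem 1 is at most $n/\log^{(d)}n$.

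For the lower bound, take $d=\lceil1/(2\epsilon)\rceil-1$, and let the unknown space be a taxonomy of depth $d$. Given an $\epsilon$-close estimate, choose any taxonomy of depth $d$ that is $\epsilon$-close to that estimate. It is $2\epsilon$-close to the truth. Since $2\epsilon<1/d$, the witnessing relation preserves distances exactly, so the two taxonomies are at $D$-distance at most $4\epsilon$. Apply Theorem 2 with accuracy $4\epsilon$. For small $\epsilon$ we have $d-1\ge\lfloor1/(3\epsilon)\rfloor$ and $c/(4\epsilon)^3\ge1$, which gives the claim. ∎
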